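# When Optimal Adapters Are Binary or Rank One: An Exact Bang-Bang Principle for Continuous-Depth Transformers with Rough Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary adapters have been motivated by the bang-bang principle, which can fail for nonlinear systems. We show that its validity depends on how the frozen weights vary with depth. We study continuous-depth transformers with analytic blocks, affine adapters shared by all tokens, and finite datasets without repetitions. The weights are assumed to be *rough*, which any piecewise Hölder weight path becomes after an arbitrarily small fractional Brownian perturbation. Then every locally optimal adapter with a nonzero terminal loss gradient is, at almost every depth, binary under an entrywise bound and of rank one under a nuclear-norm bound. Moreover, these extreme adapters reach exactly the same terminal states as all adapters obeying the bound. The regularity threshold is sharp: for wide MLPs and small control bounds, both conclusions fail on an open set of Lipschitz weights and tasks.

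**Keywords:** Low-Rank Adaptation · Binary Adapters · Optimal Control

## 1 Introduction

A pre-trained Vision Transformer (ViT) is usually adapted by freezing its weights and training a small module in each block. LoRA [2] and AdaptFormer [3] keep this module small by limiting its rank. Later methods also limit its precision to one bit [1, 6, 7]. Both restrictions cost surprisingly little accuracy.

Zhang, Cheng and Li [1] proposed an explanation based on control theory. They regard the adapter as a control acting on the frozen dynamics. The Hamiltonian is linear in this control, which suggests that an optimal adapter with bounded entries is binary. They also show that binary controls approximate every full-precision flow in continuous depth, and they point to the lack of theory for ranks as low as one.

Two questions remain. First, a linear Hamiltonian need not have a unique maximizer, and optimal trajectories of nonlinear systems can stay where it does not. Are optimal adapters really binary? Second, approximation leaves open the possibility that no binary or rank-one adapter attains the optimum. Is there an exact statement?

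We answer both questions positively when the frozen weights vary irregularly with depth. To keep the maximizer non-unique, the state and co-state would have to track the weights. They are Lipschitz in depth, so they cannot track weights that are rougher.

Our contributions are as follows. (1) For rough weights and finite datasets without repetitions, we prove that optimal adapters with a nonzero loss gradient take extreme values, when the control set is a polytope or a nuclear-norm ball (Section 4.1). Binary and rank-one adapters are two cases of this theorem. (2) In the same setting, extreme adapters have exactly the same reachable set (Section 4.2). The argument extends to a broad class of nonlinear control systems (Section 4.3). (3) Rough weights are dense in $C^\alpha$ for every $0<\alpha<1$. For wide MLPs and small control bounds, both results fail on an open set of Lipschitz weights and tasks (Section 5).

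## 2 Related Works

**Low-Rank and Binary Adaptation:** Zeng and Lee [4] match a target transformer using a rank proportional to the embedding dimension. In the linearized regime, Jang, Lee and Ryu [5] obtain optimal solutions with rank at most of the order of the square root of the sample size. Recent analyses of binary adapters bound reconstruction error [6] or generalization error [7]. Rapid switching gives approximation results, in continuous depth [1] and with rates [8, 9]. We study the exact optimizers of the nonlinear problem, and our rank does not depend on the sample size.

**Bang-Bang Theorems:** The exact principle holds for linear systems [10] and can already fail for bilinear ones [11]. Nonlinear versions require special bracket relations or concavity [12–14]. Generic singular trajectories of smooth systems are studied in [15]. Closest in spirit is the work of Bressan and Staicu [18], who use a Brownian objective to select extremal solutions of a differential inclusion. Here the irregularity lies in the dynamics, and one weight path serves all datasets and losses. We know of no earlier exact principle of this kind.

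**Irregular Paths:** Trained residual networks need not have weights that are smooth in depth [21]. The idea that a regular path cannot agree with a rough one on a large set appears in [19], and in a related form in [20]. We combine it with Goh's classical second-order condition [16, 17]. We reprove that condition because our controls are constrained and our weights are not differentiable.

## 3 A Control Framework with Rough Frozen Weights

### 3.1 Dynamics of the Controlled Transformer

There are $M$ images with $d$ tokens each. The state is $X=(x_{ij})\in\mathbb R^n$, where $x_{ij}\in\mathbb R^h$ and $n=Mdh$. We often write $a=(i,j)$. The dataset $X_0$ is *without repetitions* if the tokens within each image are distinct and no two images have the same set of tokens.

With $\hat x=\nu(x)$, the frozen block is

$$
r_{ij}(X,\theta)=\sum_{\rm heads}W_OW_V\sum_{k=1}^d \operatorname{softmax}_k\big(\langle W_Q\hat x_{ij}+b_Q,\,W_K\hat x_{ik}\rangle\big)\hat x_{ik}+W_2\,\sigma(W_1\hat x_{ij}+b_1)+b_2. \tag{1}
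$$

The vector $\theta\in\mathbb R^q$ lists all these weights. There is at least one head and one hidden neuron. The activation $\sigma$ is real analytic, is not a polynomial, and grows at most linearly; GELU, SiLU and tanh qualify. The map $\nu$ is the identity or the RMS normalization $x/\sqrt{\epsilon_0+|x|^2/h}$ with $\epsilon_0>0$.

An adapter $u=(A,b)$ is the affine map $u(x)=Ax+b$. It acts on every token through $g_u(X)_a=u(x_a)$. The continuous-depth model is

$$
\dot X_t=r(X_t,\theta_t)+g_{u_t}(X_t),\qquad t\in[0,T], \tag{2}
$$

where $\theta_t$ is bounded and piecewise continuous. This is the model of [1], with the block specified and the bias shared across tokens.

A control is *admissible* if it is measurable with values in a given set $K$. We take $K$ to be a convex polytope or a nuclear-norm ball. The main examples are:

| Control set | Definition | Extreme points |
|---|---|---|
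| Cube | all entries of $(A,b)$ in $[-c,c]$ | binary adapters |
| Nuclear ball | $\lVert A\rVert_*\le c$, $b=0$ | rank-one matrices of norm $c$ |
| Sign polytope | $\operatorname{conv}\{(c\,\xi\eta^\top,0):\xi,\eta\in\{\pm1\}^h\}$ | binary rank-one matrices |

The nuclear ball describes factorized adapters $A=A_1A_2$ of unrestricted rank with $\|A_1\|_F^2+\|A_2\|_F^2\le 2c$.

### 3.2 Challenges of the Bang-Bang Argument

We minimize $L(X_T)$ for a $C^1$ loss $L$. The co-state $P_t=(p_a)$ solves

$$
\dot P_t=-D_X\big(r(\cdot,\theta_t)+g_{u_t}\big)(X_t)^\top P_t, \tag{3}
$$

with $P_T=-\nabla L(X_T)$. Write $Z=(X,P)$, and define the *switching function* by $\langle G(Z),u\rangle=\langle P,g_u(X)\rangle$. Explicitly, $G(Z)=(\sum_a p_ax_a^\top,\sum_a p_a)$. With $G_t=G(Z_t)$, the maximum principle states that

$$
u_t\in\arg\max_{v\in K}\langle G_t,v\rangle\quad\text{for almost every }t. \tag{4}
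$$

For the cube, this determines an entry of $u_t$ only when the same entry of $G_t$ is nonzero.

The exception matters. Consider minimizing $\int(x_t-\theta_t)^2dt$ subject to $\dot x=u\in[-1,1]$ and $x_0=\theta_0$. If $\theta$ is smooth and $|\dot\theta|<1$, the only optimum is $u=\dot\theta$, which is nowhere binary. If $\theta$ is a Brownian path, such tracking is impossible.

### 3.3 Rough Weights

**TL;DR:** Rough weights satisfy no nontrivial analytic equation with coefficients that are Lipschitz in depth.

**Definition 1.** The path $\theta$ is *rough* if, for every $k$, every Lipschitz path $z:[0,T]\to\mathbb R^k$ and every real analytic $\Phi:\mathbb R^k\times\mathbb R^q\to\mathbb R$, the set

$$
\{t:\ \Phi(z_t,\theta_t)=0\ \text{ and }\ \Phi(z_t,\cdot)\not\equiv0\}
$$

has measure zero.

The path $z$ may depend on the whole of $\theta$, as an optimal trajectory does.

**Proposition 1.** *Let $\bar\theta$ be piecewise Hölder continuous. Let $B$ have independent fractional Brownian coordinates with Hurst index $H\in(0,1)$. For each $\eta>0$, the path $\bar\theta+\eta B$ is almost surely rough.*

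The proof is in Appendix A. Taking $H>\alpha$ shows that rough paths are dense in $C^\alpha$ for every $0<\alpha<1$.

## 4 Extreme Controllers for Transformers

### 4.1 Hamiltonian Maximization Has a Unique Solution

**Theorem 1 (Optimal Adapters Are Extreme).** *Let $\theta$ be rough, let $X_0$ be without repetitions, and let $K$ be a polytope or a nuclear ball. Suppose that $u$ minimizes $L(X_T)$ among admissible controls, locally in the $L^1$ norm, and that $\nabla L(X_T)\ne0$. Then the maximizer in (4) is unique on an open set of times of full measure.*

*In particular, for almost every $t$, the adapter $u_t$ is binary for the cube, has rank one for the nuclear ball, and is a binary rank-one matrix for the sign polytope.*

The gradient condition always holds for cross-entropy with one-hot labels and a linear head of full row rank. For a polytope, the theorem also shows that the optimal adapter is locally constant outside a closed null set, after modification on a null set.

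The intuition comes from differentiating the switching function. Write $[f,g]=Dg\,f-Df\,g$. For a fixed direction $e$ in control space,

$$
\langle\dot G_t,e\rangle=\Psi_e(Z_t,\theta_t)+\omega_{Z_t}(u_t,e), \tag{5}
$$

where

$$
\Psi_e(Z,\theta)=\langle P,[r(\cdot,\theta),g_e](X)\rangle,\qquad \omega_Z(u,e)=\langle P,[g_u,g_e](X)\rangle .
$$

A persistent tie in (4) makes (5) vanish in some direction. The first term inherits the roughness of $\theta$. The control could cancel it through the second term, but second-order optimality rules this out. Appendices B–D give the proof.

### 4.2 Performance Analysis

**Theorem 2 (Exact Bang-Bang Principle).** *Let $\theta$ be rough, let $X_0$ be without repetitions, and let $K$ be a polytope or a nuclear ball. Every terminal state reached by an admissible control is reached by a control with values in the extreme points of $K$. Hence every continuous loss has a global minimizer of this form.*

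The flow maps are uniformly Lipschitz on bounded sets. Applying Theorem 2 to a fine net of images therefore also gives uniform approximation on compact sets, as in [1].

Theorem 1 has a consequence for discrete networks. With $\delta=T/N$, consider

$$
X^{k+1}=X^k+\delta\big(r(X^k,\theta_{k\delta})+g_{u^k}(X^k)\big),\qquad u^k\in K,\quad 0\le k<N,\quad X^0=X_0. \tag{6}
$$

**Corollary 1 (Finite Depth).** *Fix $\theta$, $X_0$ and $K$ as in Theorem 1. Suppose that $\nabla L\neq0$ at every optimal terminal state of (2). Then, as $N\to\infty$, every global minimizer of $L(X^N)$ takes an extreme value at all but $o(N)$ layers.*

At those layers the optimal adapter is exactly binary, or exactly of rank one, without any rounding.

### 4.3 Beyond Transformers

**Theorem 3.** *Let $f,g_1,\dots,g_m$ be real analytic vector fields on $\mathbb R^n$ of at most linear growth, with $g_1,\dots,g_m$ linearly independent at every point. Let $K\subset\mathbb R^m$ be a polytope, and let $(\Theta_t,\vartheta_t)\in\mathbb R^{n\times n}\times\mathbb R^n$ be a rough path. For the system*

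$$
\dot X=f(X)+\Theta_tX+\vartheta_t+\sum_j u_jg_j(X),\qquad u\in K,
$$

*and every initial state, vertex-valued controls have the same reachable set at time $T$ as all admissible controls. Every $L^1$-local minimizer of a $C^1$ terminal loss with nonzero terminal gradient is vertex-valued almost everywhere.*

By Proposition 1, an affine drift with arbitrarily small coefficients thus gives any such system the exact bang-bang property of linear systems.

## 5 Rough or Smooth?

No perturbation that is small in Lipschitz norm can replace roughness.

**Theorem 4 (Robust Failure for Lipschitz Weights).** *Let $Md\ge h+2$, and let the MLP have at least $Md\binom{h+2}{2}$ neurons. There is $c_0>0$ with the following property. Let $K$ be the cube or the nuclear ball with $0<c<c_0$, let $u^*$ lie in its relative interior, and let $0<\varepsilon<T/2$. Then there is a nonempty open set of triples*

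$$
(\theta,X_0,Y)\in\operatorname{Lip}([0,T];\mathbb R^q)\times\mathbb R^n\times\mathbb R^n
$$

*for which $X_0$ is without repetitions, and every optimal control for $L(X)=\frac12|X-Y|^2$ has positive loss and satisfies*

$$
|u_t-u^*|\le\varepsilon\quad\text{for almost every }t\in[\varepsilon,T-\varepsilon].
$$

Choose $u^*$ with a matrix of full rank, and $\varepsilon$ small. Over nearly the whole depth, the optimal adapter then has full rank and lies in the relative interior of $K$. No extreme control is optimal, so the conclusions of Theorems 1 and 2 both fail. The proof is in Appendix E.

## 6 Conclusion

In continuous-depth transformers with rough weights, binary and rank-one adapters lose nothing on a finite dataset without repetitions. They are also the only optimizers under their respective bounds, unless the loss gradient vanishes. For Lipschitz weights, both statements can fail robustly.

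Roughness is a genericity assumption, and we have not tested it on trained models. Corollary 1 gives no rate, so it makes no prediction at a specific depth such as twelve. We do not treat mean-centred LayerNorm, token-dependent adapter biases, or weights drawn independently at each layer.

## Appendix

"Shrinking $S$" means passing to a measurable subset of positive measure. We use two standard facts.

**(F1)** If a Lipschitz function vanishes on $S$, its derivative vanishes almost everywhere on $S$.

**(F2)** The admissible controls form a weak-\* sequentially compact set. The dynamics are affine in the control, so weak-\* convergence of controls implies uniform convergence of states and co-states. This remains true when the boundary values converge and the weights converge uniformly.

### A Proof of Proposition 1

Put $\theta=\bar\theta+\eta B$, and work on one interval where $\bar\theta$ is Hölder. Almost surely, $\theta$ is Hölder there with a deterministic exponent $\rho>0$. Fix an integer $m\ge1/\rho$ and a coordinate $j$. A superscript $-j$ denotes the remaining coordinates. Let $D-1$ be the number of monomials of degrees $1,\dots,m$ in $q-1$ variables.

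For $k=1,\dots,D$, put $\Delta_k=\theta_{t+k\delta}-\theta_t$. Let $\mathcal V_{t,\delta}\subset\mathbb R^D$ be the span of the vectors $(\pi(\Delta_k^{-j}))_{k\le D}$, as $\pi$ ranges over these monomials. This is a proper subspace, and it is independent of $B^j$. Call $t$ *$(\delta,C)$-bad* if $(\Delta_k^j)_{k\le D}$ lies within distance $C\delta$ of $\mathcal V_{t,\delta}$.

The vector $(B^j_{t+k\delta}-B^j_t)_{k\le D}$ is distributed as $\delta^H$ times a fixed nondegenerate Gaussian vector. Condition on $B^{-j}$ and project on a unit normal of $\mathcal V_{t,\delta}$. This shows that $t$ is bad with probability $O(C\delta^{1-H})$. Integrate in $t$ and sum over $\delta=2^{-l}$. Almost surely, for every $j$ and every integer $C$, the measure of the bad times tends to zero along this sequence. Fix such a path.

Suppose that Definition 1 fails for some $\Phi$ and $z$ on a set $S$ of positive measure. For $t\in S$, analyticity provides a $\theta$-derivative of $\Phi$ of lowest order that is nonzero at $(z_t,\theta_t)$. Its order is at least one. Hence some derivative $\Phi'$ and some $j$ satisfy $\Phi'=0$ and $\partial_{\theta^j}\Phi'\ne0$ at that point. By the implicit function theorem and a countable covering, we may shrink $S$ so that

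$$
\theta^j_t=\chi(z_t,\theta_t^{-j})\qquad(t\in S),
$$

where $\chi$ is smooth on a closed box containing these arguments.

If $t,t+\delta,\dots,t+D\delta$ all lie in $S$, Taylor's formula gives

$$
\Delta_k^j=\pi_t(\Delta_k^{-j})+O(\delta+\delta^{\rho(m+1)})\qquad(k\le D).
$$

Here $\pi_t$ is a polynomial of degree at most $m$ without constant term. So $t$ is $(\delta,C)$-bad for a fixed $C$. By continuity of translation in $L^1$, the measure of these times tends to $|S|>0$. This is a contradiction. ∎

### B A Second-Order Maximum Principle

This appendix applies to (2) and to the system of Theorem 3, on any time interval ending at $T$. In the latter case, $r$ denotes the whole drift and $g_u=\sum_j u_jg_j$. Fix an admissible control $u$ with trajectory $X$.

A *free pair* on a measurable set $S$ is a pair of Lipschitz paths $e,e'$ in control space such that

$$
u_t+\alpha e_t+\beta e'_t\in K\qquad\text{for all }t\in S\text{ and }|\alpha|,|\beta|\le1 .
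$$

We call $(X,P,u)$ a *Goh extremal* if $P$ is a nonzero solution of (3), condition (4) holds, and every free pair satisfies $\omega_{Z_t}(e_t,e'_t)=0$ almost everywhere on its set $S$.

Let $\varphi_t$ be the flow of the controlled system from time $t$ to time $T$, and put $Y_t(e)=(\varphi_t)_*g_e$. These fields and their spatial derivatives are Lipschitz in $t$, locally uniformly in space. They are evaluated at $X_T$ unless an argument is shown. Let $\mathcal C$ be the convex cone generated by vectors of two types:

1. $\int Y_t(v_t-u_t)\,dt$, where $v$ is an admissible control.
2. $[Y_\tau(e_\tau),Y_\tau(e'_\tau)]$, where $(e,e')$ is a free pair on $S$, and $\tau<T$ is a density point of $S$ at which $t\mapsto Y_t(e_t)$ and $t\mapsto Y_t(e'_t)$ are differentiable.

Solutions of (3) satisfy $P_t=D\varphi_t(X_t)^\top P_T$. So the pairings of $P_T$ with these generators are $\int\langle G_t,v_t-u_t\rangle dt$ and $\omega_{Z_\tau}(e_\tau,e'_\tau)$. Exchanging $e$ and $e'$ reverses the sign of the second. Therefore

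$$
P_T\ne0\ \text{ and }\ \langle P_T,\mathcal C\rangle\le0\quad\Longrightarrow\quad (X,P,u)\text{ is a Goh extremal.} \tag{7}
$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be generators of $\mathcal C$. There are $\gamma>0$ and, for small $\varepsilon>0$, admissible controls $u^{\varepsilon,\lambda}$ depending $L^1$-continuously on $\lambda\in[0,1]^m$, such that, uniformly in $\lambda$,*

$$
\|u^{\varepsilon,\lambda}-u\|_1=O(\varepsilon),\qquad X_T^{\varepsilon,\lambda}=X_T+\gamma\varepsilon^2\sum_k\lambda_k\xi_k+o(\varepsilon^2).
$$

*Proof.* Let $X^w$ be the trajectory of $u+w$. The path $y_t=\varphi_t(X_t^w)$ starts at $X_T$, ends at $X_T^w$, and solves $\dot y_t=Y_t(w_t)(y_t)$. Hence

$$
X_T^w-X_T=\int Y_t(w_t)\,dt+\iint_{s<t}DY_t(w_t)\,Y_s(w_s)\,ds\,dt+O(\|w\|_1^3). \tag{8}
$$

Choose a nonzero $\chi\in C_c^\infty(0,1)$ such that $\alpha=\chi''$ and $\beta=-\chi'''$ are bounded by $1/4$. Both functions are orthogonal to all affine functions, and

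$$
\gamma:=\iint_{s<t}\alpha(s)\beta(t)=\int(\chi'')^2>0 .
$$

The same double integral equals $-\gamma$ for the ordered pair $(\beta,\alpha)$. It vanishes for $(\alpha,\alpha)$ and $(\beta,\beta)$.

Suppose that $\xi_k$ is of type 2, with data $(S,e,e',\tau)$. Let $I_k=(\tau+(k-1)\varepsilon,\tau+k\varepsilon)$. For small $\varepsilon$, these intervals are disjoint. Let $\iota:I_k\to(0,1)$ be the increasing affine bijection, and put $S_\varepsilon=\iota(S\cap I_k)$. Then $|S_\varepsilon|\to1$.

Restrict $\alpha$ to $S_\varepsilon$, subtract its $L^2(S_\varepsilon)$-projection onto the affine functions, and extend by zero. Call the result $\alpha_\varepsilon$, and define $\beta_\varepsilon$ in the same way. The subtracted functions tend to zero uniformly. So $\alpha_\varepsilon$ and $\beta_\varepsilon$ converge to $\alpha$ and $\beta$ in $L^1$, are eventually bounded by $1/2$, and are orthogonal to all affine functions. Define

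$$
w^k_t=\alpha_\varepsilon(\iota t)\,e_t+\beta_\varepsilon(\iota t)\,e'_t\quad\text{on }I_k,\qquad w^k_t=0\quad\text{elsewhere}.
$$

By orthogonality and differentiability at $\tau$, the linear term of (8) for $w^k$ is $o(\varepsilon^2)$. By continuity at $\tau$, its quadratic term is $\gamma\varepsilon^2\xi_k+o(\varepsilon^2)$.

Let $v^k$ be the control defining a generator of type 1, and set

$$
u^{\varepsilon,\lambda}=u+w'+w'',\qquad w'=\gamma\varepsilon^2\sum_{\text{type 1}}\lambda_k(v^k-u),\qquad w''=\sum_{\text{type 2}}\sqrt{\lambda_k}\,w^k .
$$

This control is the average of the admissible controls $u+2w'$ and $u+2w''$. In (8), the quadratic terms involving $w'$ are $O(\varepsilon^3)$. A cross term of two different $w^k$ either vanishes or factors into two single integrals, since their intervals are disjoint. It is therefore $o(\varepsilon^3)$. The expansion follows. ∎

### C Goh Extremals Have Unique Maximizers

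The first lemma is standard; see [22].

**Lemma 2.** *At finitely many distinct points of $\mathbb R^h$, the 2-jets of the functions $\sigma(\langle\zeta,\nu(x)\rangle+\mu)$ span the space of all 2-jets.*

*Proof.* Suppose that a linear functional of the jets annihilates these functions. Differentiate $k$ times in $\zeta$ at $\zeta=0$, and choose $\mu$ with $\sigma^{(k)}(\mu)\neq0$. The functional then annihilates every polynomial in $\nu(x)$. Since $\nu$ is an injective local diffeomorphism, these polynomials realize all jets by Hermite interpolation. ∎

**Lemma 3.** *If $X_0$ is without repetitions, so is every $X_t$. If $\theta$ is also rough, then all $Md$ tokens of $X_t$ are distinct for almost every $t$.*

*Proof.* All images evolve under the same flow on $\mathbb R^{dh}$. This flow is invertible and commutes with permutations of the tokens, which proves the first claim.

Suppose that $x_{ij}=x_{i'j'}$ on a set of positive measure, with $i\ne i'$. The adapter acts equally on the two tokens. By (F1), $r_{ij}(X_t,\theta_t)=r_{i'j'}(X_t,\theta_t)$ almost everywhere on this set. By roughness, at some such $t$ the equality holds for all weights.

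Keep one head, and set $W_Q=0$ and $W_K^\top b_Q=\zeta$. Let $W_OW_V$ range over the rank-one matrices, and set the other weights to zero. We obtain

$$
\nabla_\zeta\log\sum_k e^{\langle\zeta,\hat x_{ik}\rangle}=\nabla_\zeta\log\sum_k e^{\langle\zeta,\hat x_{i'k}\rangle}\qquad\text{for all }\zeta .
$$

Both sums equal $d$ at $\zeta=0$, so they agree everywhere. Distinct exponentials are linearly independent. The two images therefore have the same tokens, contradicting the first claim. ∎

**Lemma 4.** *Suppose that the tokens of $X$ are distinct and that $\Psi_e(Z,\cdot)$ is constant. Then $e(x_a)=0$ whenever $p_a\ne0$.*

*Proof.* The constant is zero, because $r(\cdot,0)=0$. Write $e(x)=Ex+e_0$. For a block consisting of one neuron, $r_a=w\,\phi(x_a)$, we get

$$
0=\sum_a\Big(\langle p_a,Ew\rangle\,\phi(x_a)-\langle p_a,w\rangle\,\langle\nabla\phi(x_a),e(x_a)\rangle\Big).
$$

By Lemma 2 and linearity, the values and gradients of $\phi$ may be chosen freely. Hence $\langle p_a,w\rangle\,e(x_a)=0$ for all $a$ and $w$. ∎

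**Proposition 2.** *Let $\theta$, $X_0$ and $K$ be as in Theorem 1. Along every Goh extremal, the maximizer in (4) is unique for almost every $t$.*

*Proof.* Suppose that it is not unique on a set $S$ of positive measure. The path $Z_t$ is Lipschitz, and $P_t$ never vanishes. By Lemma 3, we may assume that the tokens are distinct on $S$. We discard further null sets without comment.

**Polytopes.** Shrink $S$ so that the maximizing face is a fixed face $F'$, and $u_t$ lies in the relative interior of a fixed face $F\subseteq F'$. Let $v$ be a vertex of $F$. Let $\mathcal D$ be the direction space of $F$ if $\dim F\ge1$, and that of $F'$ otherwise. In both cases $\mathcal D\neq0$, and on $S$ we have $u_t-v\in\mathcal D$ and $G_t\perp\mathcal D$.

We claim that $\omega_{Z_t}(u_t-v,e)=0$ for $e\in\mathcal D$. This is trivial if $F=\{v\}$. Otherwise, shrink $S$ so that $u_t$ stays a fixed distance from the relative boundary of $F$. Small multiples of any two basis vectors of $\mathcal D$ then form a free pair, so $\omega_{Z_t}$ vanishes on $\mathcal D\times\mathcal D$.

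By (F1) and (5),

$$
\Psi_e(Z_t,\theta_t)+\omega_{Z_t}(v,e)=0\qquad(t\in S,\ e\in\mathcal D).
$$

The control no longer appears. Apply roughness to a basis of $\mathcal D$ to obtain

$$
\Psi_e(Z_t,\cdot)\ \text{ is constant}\qquad(t\in S,\ e\in\mathcal D). \tag{9}
$$

Shrink $S$ so that one fixed token has $p_a\neq0$. By Lemma 4, $e(x_a)=0$ on $S$ for every $e\in\mathcal D$. In particular, $u_t(x_a)=v(x_a)$. Fix a nonzero $e=(E,e_0)\in\mathcal D$. The identity $Ex_a+e_0=0$ forces $E\ne0$, and differentiating it gives

$$
E\big(r_a(X_t,\theta_t)+v(x_a)\big)=0\qquad(t\in S).
$$

By roughness, this holds for all weights at some $t$. That is impossible, because $b_2$ enters $r_a$ additively.

**Nuclear ball.** Here we keep only the matrix part $G=\sum_a p_ax_a^\top$, so that $\omega_Z(A,E)=\langle G,EA-AE\rangle$. The maximizer is non-unique exactly when $G=0$ or its top singular value is multiple. After shrinking $S$, one of the following two situations holds throughout $S$.

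*Vanishing switching function.* Suppose that $G_t=0$. Then (5) gives $\Psi_I(Z_t,\theta_t)=0$, where $I$ is the identity matrix. By roughness and Lemma 4, we may shrink $S$ so that $x_a=0$ for a fixed token. Differentiating gives $r_a(X_t,\theta_t)=0$, which again contradicts roughness.

*Multiple top singular value.* Suppose that the top singular value $s_t>0$ has a fixed multiplicity $k\ge2$. Shrink $S$ so that $G_t$ stays close to one matrix with this property. Near that matrix, the spectral projector of $G^\top G$ on its top $k$ eigenvalues is smooth in $G$. We thus obtain Lipschitz matrices $U_t,V_t\in\mathbb R^{h\times k}$ on $S$, with orthonormal columns, such that

$$
GV=sU,\qquad G^\top U=sV .
$$

Extend them to Lipschitz paths on the whole interval. Condition (4) says that $A_t=cU_t\Sigma_tV_t^\top$, where $\Sigma_t$ is symmetric, positive semidefinite and of trace one.

Differentiating $U^\top GV=sI$ on $S$ gives

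$$
U^\top\dot GV=\dot s\,I-s\,\dot U^\top U-s\,V^\top\dot V .
$$

The last two terms are skew-symmetric. Hence $\langle\dot G,U\Gamma V^\top\rangle=0$ for every traceless symmetric $\Gamma$. Put $J=V^\top U-U^\top V$. For symmetric $\Sigma$ and $\Gamma$, direct multiplication gives

$$
\omega_Z(U\Sigma V^\top,U\Gamma V^\top)=s\operatorname{tr}(\Gamma J\Sigma).
$$

So (5) becomes

$$
\Psi_{U\Gamma V^\top}(Z_t,\theta_t)+cs\operatorname{tr}(\Gamma J\Sigma)=0\qquad\text{for all traceless symmetric }\Gamma. \tag{10}
$$

Shrink $S$ once more so that one of two cases holds.

*Case 1: $k\ge3$ or $J=0$.* The skew matrix $J$ has a proper nonzero invariant subspace. The traceless part of its orthogonal projector is nonzero and commutes with $J$. So the map $\Gamma\mapsto\Gamma J-J\Gamma$ has a nontrivial kernel on traceless symmetric matrices.

Shrink $S$ so that this map has constant rank and a fixed minor of that order is nonzero. Cramer's rule gives a nonzero kernel element $\Gamma_t$ that is polynomial in $J_t$. The path $e_t=U_t\Gamma_tV_t^\top$ is therefore Lipschitz.

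Since $\Gamma J$ is skew, the trace in (10) vanishes, and $\Psi_{e_t}(Z_t,\theta_t)=0$. Apply roughness with $z=(Z,e)$, followed by Lemma 4. We get $e_tx_a=0$ whenever $p_a\ne0$, and so $e_tG_t^\top=0$. But $e_tG_t^\top=sU\Gamma U^\top\neq0$, a contradiction.

*Case 2: $k=2$ and $J\neq0$.* Write

$$
J=j\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad \Gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Sigma=\tfrac12(I+y_1\Gamma_1+y_2\Gamma_2),
$$

where $|y|\le1$. Put $e_l=U\Gamma_lV^\top$. Then $\omega_Z(e_2,e_1)=2sj\ne0$.

If $|y|<1$ on a set of positive measure, small multiples of $e_1$ and $e_2$ form a free pair on a smaller such set. This contradicts the Goh condition, so $|y|=1$ on $S$.

Equation (10) reads $\Psi_{e_1}=-csj\,y_2$ and $\Psi_{e_2}=csj\,y_1$. Hence

$$
\Psi_{e_1}(Z_t,\theta_t)^2+\Psi_{e_2}(Z_t,\theta_t)^2=(cs_tj_t)^2 .
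$$

Apply roughness with $z=(Z,e_1,e_2,sj)$. At some $t\in S$, this identity holds for all weights. At zero weights its left side vanishes and its right side does not. This is the final contradiction. ∎

### D Proofs of the Results in Section 4

For a polytope or a nuclear ball, the set $\mathcal O$ of those $G$ with a unique maximizer is open. A unique maximizer is an extreme point.

**Proof of Theorem 1.** Put $P_T=-\nabla L(X_T)\ne0$. Apply Lemma 1 to one generator $\xi$ at a time. Local optimality gives $\langle P_T,\xi\rangle\le0$. By (7) and Proposition 2, the set $\{t:G_t\in\mathcal O\}$ has full measure. It is open because $G_t$ is continuous. ∎

**Proof of Theorem 2.** Let $z$ be a reachable terminal state, and fix an extreme point $v$ of $K$. Consider the times $s$ such that $z$ is reached by an admissible control equal to $v$ on $[0,s)$. This set contains $0$ and is closed by (F2). Let $\tau$ be its maximum, attained by a control $u$. If $\tau=T$, we are done.

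Otherwise, form the cone $\mathcal C$ for $u$ on $[\tau,T]$. Suppose that $\mathcal C=\mathbb R^n$. Then finitely many generators $\xi_k$ positively span $\mathbb R^n$. On a small closed ball around $0$, there is therefore a continuous map $y\mapsto\lambda(y)\in[0,1]^m$ with $\sum_k\lambda_k(y)\xi_k=y$.

Take the controls $u^{\varepsilon,\lambda(y)}$ of Lemma 1, and replace them by $v$ on $[\tau,\tau+\varepsilon^3]$. This moves their endpoints by $O(\varepsilon^3)$. The new endpoint $F_\varepsilon(y)$ is continuous in $y$, and

$$
\frac{F_\varepsilon(y)-z}{\gamma\varepsilon^2}=y+o(1)\qquad\text{uniformly in }y .
$$

For small $\varepsilon$, Brouwer's theorem gives a point $y$ with $F_\varepsilon(y)=z$. This contradicts the maximality of $\tau$.

So $\mathcal C\neq\mathbb R^n$, and this convex cone lies in a closed half-space through the origin. By (7), $u$ belongs to a Goh extremal on $[\tau,T]$. The state $X_\tau$ is without repetitions by Lemma 3. Proposition 2 shows that $u$ is extreme almost everywhere on $[\tau,T]$. Set it equal to $v$ on the remaining null set.

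The statement about minimizers follows because the reachable set is compact, by (F2). ∎

**Proof of Corollary 1.** Take any sequence of discrete minimizers with $N\to\infty$, viewed as step functions. Pass to a subsequence with weak-\* limit $u$. The interpolated discrete states and backpropagated co-states are uniformly Lipschitz. The dynamics are affine in the control and $\theta$ is piecewise continuous, so they converge uniformly to the solutions of (2) and (3).

The cell averages of any admissible control are admissible in (6) and converge to that control. Hence $u$ is optimal for (2). Theorem 1 gives $G_t\in\mathcal O$ for almost every $t$.

The gradient of the discrete loss with respect to $u^k$ is $-\delta\,G(X^k,P^{k+1})$. Since $K$ is convex, $u^k$ maximizes $\langle G(X^k,P^{k+1}),\cdot\rangle$ over $K$. The set $\mathcal O$ is open, so for almost every $t$ the adapter $u^{\lfloor t/\delta\rfloor}$ is eventually extreme. By dominated convergence, the fraction of non-extreme layers tends to zero along the subsequence. The original sequence was arbitrary, which proves the claim. ∎

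**Proof of Theorem 3.** In the polytope part of Proposition 2, the derivation of (9) does not use the form of the block. For the present system,

$$
\Psi_e=\langle P,[f,g_e]\rangle+\big\langle P,\;Dg_e\,(\Theta X+\vartheta)-\Theta g_e\big\rangle .
$$

Take $\vartheta=-\Theta X$. Then (9) implies $\langle P,\Theta g_e(X)\rangle=0$ for every matrix $\Theta$. For $e\neq0$ this is impossible, since $P\ne0$ and $g_e(X)\ne0$. So the conclusion of Proposition 2 holds from every initial state, and the proofs of Theorems 1 and 2 apply. ∎

### E Proof of Theorem 4

**Step 1: an instance whose only optimum is $u^*$.** Choose $Md$ distinct tokens $\bar x_a$ that affinely span $\mathbb R^h$, one of which is the mean of the others. There are then nonzero vectors $\bar p_a$ with

$$
\sum_a\bar p_a=0,\qquad\sum_a\bar x_a\bar p_a^\top=0 .
$$

For example, assign one fixed nonzero vector to the other tokens, and $1-Md$ times that vector to their mean. Take $X_0=\bar X$ and $Y=\bar X+\bar P$.

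Use constant weights with zero attention output. By Lemma 2, there are $Md\binom{h+2}{2}$ neurons whose 2-jets at these tokens form a basis. Choose their output weights so that $v(x)=\mathrm{MLP}(x)+u^*(x)$ satisfies

$$
v(\bar x_a+y)=-|y|^2\,\bar p_a/|\bar p_a|^2+O(|y|^3). \tag{11}
$$

The output weights are bounded uniformly over $c\le1$ and $u^*\in K$. The constants $C$ in this step are therefore uniform too.

For an admissible control $u$, put $w=u-u^*$ and $\Delta_t=X_t-\bar X$. Gronwall's inequality gives $|\Delta_t|\le Cc$. Let $A^w_t$ be the linear part of $w_t$, and put $Q_t=\sum_a x_a(t)\bar p_a^\top$. Then

$$
Q_0=0,\qquad \dot Q_t=\sum_a v(x_a(t))\,\bar p_a^\top+A_t^wQ_t .
$$

By (11), $|Q_t|\le C\int_0^T|\Delta_s|^2ds$. Taking traces, we obtain for small $c$

$$
\langle\bar P,\Delta_T\rangle=\operatorname{tr}Q_T\le\int_0^T\big(-|\Delta_t|^2+C|\Delta_t|^3+Cc\,|Q_t|\big)dt\le-\tfrac12\int_0^T|\Delta_t|^2dt .
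$$

Consequently,

$$
L(X_T)=\tfrac12|\Delta_T-\bar P|^2\ge\tfrac12|\bar P|^2+\tfrac12\int_0^T|\Delta_t|^2dt .
$$

The constant control $u^*$ has $\Delta\equiv0$ and loss $\frac12|\bar P|^2$. Conversely, $\Delta\equiv0$ forces $w=0$ almost everywhere, because the tokens affinely span. So $u^*$ is the only optimum. Its state and co-state are the constants $(\bar X,\bar P)$, and its switching function is zero.

**Step 2: stability.** Take any sequence of instances converging to this one, with the weights converging in Lipschitz norm. Choose any optimal controls for them. It suffices to prove the conclusion for all late terms of the sequence. Below, $o(1)$ refers to this sequence and is uniform in $t$.

By (F2) and uniqueness, the controls converge weak-\* to $u^*$, and $Z_t=(\bar X,\bar P)+o(1)$. In particular, the optimal loss is eventually positive and the dataset is without repetitions.

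Let $\mathfrak g$ be the linear span of $K$. It consists of all affine maps or of all linear maps, so it is closed under brackets. Give it the inner product

$$
(e,e')=2\sum_a\langle e(\bar x_a),e'(\bar x_a)\rangle .
$$

Put $\tilde r=r(\cdot,\theta_t)+g_{u^*}$ and $w=u-u^*$. Represent the switching function and its drift by elements $G_t,\psi_t\in\mathfrak g$:

$$
(G_t,e)=\langle P_t,g_e(X_t)\rangle,\qquad(\psi_t,e)=\langle P_t,[\tilde r,g_e](X_t)\rangle\qquad(e\in\mathfrak g).
$$

Both are Lipschitz in $t$, and both are $o(1)$. Closure under brackets gives $\dot G=\psi+O(|G|)$. Differentiating $\psi$ gives

$$
(\dot\psi,e)=\big\langle P,[\tilde r+g_w,[\tilde r,g_e]]\big\rangle+O(|\dot\theta|\,|e|).
$$

In the limiting instance, $\tilde r$ and $D\tilde r$ vanish at $\bar X$. There the bracket term equals $-\langle\bar P,D^2\tilde r[g_w,g_e]\rangle$, which is $(w,e)$ by (11). Hence

$$
\dot\psi=w+o(1). \tag{12}
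$$

The set $K-u^*$ contains a ball in $\mathfrak g$ of some radius $\kappa>0$, so (4) gives $(G,w)\ge\kappa|G|$. For late terms of the sequence, the function $V=(G,\psi)$ therefore satisfies

$$
\dot V=|\psi|^2+(G,w)+o(1)|G|\ \ge\ |\psi|^2+\tfrac\kappa2|G|\ \ge\ \kappa'|V|^{2/3}, \tag{13}
$$

with a fixed $\kappa'>0$. The last step is the weighted arithmetic–geometric mean inequality.

If $V_t>0$ at some $t\le T-\varepsilon$, integrating (13) gives $V_T\ge(\kappa'\varepsilon/3)^3$. If $V_t<0$ at some $t\ge\varepsilon$, it gives $V_0\le-(\kappa'\varepsilon/3)^3$. Both contradict $V=o(1)$. So $V$ eventually vanishes on $[\varepsilon,T-\varepsilon]$. By (13), $\psi$ vanishes there as well. Equation (12) then yields $u_t-u^*=o(1)$ almost everywhere on that interval. ∎
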